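\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\Xbar}{\overline{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{\emph{#1}}\par\smallskip}

\title{Sharp Limits on Post-Trial Inference for Response-Adaptive SMARTs
with Clipped, Covariate-Dependent Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a sequential multiple assignment randomized trial (SMART) with
response-adaptive randomization, confidence intervals for the value of a
regime can be based on variance-stabilizing weights. We determine how far
such intervals can be improved in the worst case. We consider bounded
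outcomes, large weekly cohorts, and covariate-dependent randomization,
clipped so that the probability of following the regime varies by a factor
of at most $R\ge3$. Squared length is measured relative to the pooled
inverse probability weighted interval that could be used if the realized
probabilities had been fixed in advance. When the feedback delay and the
burn-in each last at most a quarter of the accrual period, the smallest
worst-case ratio among uniformly valid intervals has order
$R/\{\log^2R+(\delta R)^{1/2}+\beta\}$. Here $\delta$ is the delay as a
fraction of accrual and $\beta$ measures the information in the burn-in.
When the last two terms are negligible, the ratio is asymptotic to
$R/\log^2R$. Without burn-in, stabilizing weights give a ratio near $R/4$.
Thus only a logarithmic improvement is possible under fast feedback, whereas
a delay proportional to accrual halves the exponent. We construct intervals
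attaining these rates. Under somewhat stronger restrictions on delay and
burn-in, the same limits hold for a design whose algorithm is fully known
to the analyst.
\end{abstract}

\section{Introduction}

A treatment regime recommends a treatment at each of several decision
points, using what is then known about the patient. A SMART randomizes
subjects at each of these points, and a main goal of its analysis is a
confidence interval for the mean outcome, or value, of a regime. Norwood,
Davidian, and Laber (2024) develop response-adaptive randomization (RAR)
for SMARTs through Thompson sampling. Their designs start with a
nonadaptive burn-in, clip the probabilities away from zero and one, and
learn from outcomes that arrive weeks after enrollment. The probabilities
may depend on a subject's history. For the final analysis, subjects who
enroll in the same week receive a common weight that stabilizes the
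variance of the estimating equation.

These weights can be costly. If both stages of a two-stage trial are clipped
at $0.05$ and $0.95$, the probability of following a regime can vary by a
factor $R=19^2=361$. Suppose there is no burn-in and two equally common
strata take weekly turns at the largest and smallest probabilities. Both are
then well sampled, but every cohort is half composed of subjects with very
large inverse probabilities. The stabilized estimator has about $90$ times
the variance of an estimator that pools each stratum over time. Pooling is
justified if the schedule was fixed in advance. However, a record of the
probabilities does not show whether they were influenced by earlier
outcomes. We ask how much of this loss can be recovered by an interval that
must remain valid under RAR.

Stabilizing weights are due to Luedtke and van der Laan (2016), Hadad et
al.\ (2021), Zhang, Janson, and Murphy (2020, 2021), and Bibaut et al.\
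(2021), among others. Shi, Wang, and Wu (2023) extend them to delayed
feedback. Closest to our construction, Zhan et al.\ (2021) let the weights
depend on covariates, but their central limit theorem requires the
propensities to be asymptotically nonrandom. For nonadaptive schedules,
pooled propensities are studied by Agarwal et al.\ (2017) and lead to the
efficiency bound (Kallus, Saito, and Uehara, 2021). Existing lower bounds
for adaptive data concern the dimension and the logarithm of the sample size
in linear models (Khamaru et al., 2021; Lin et al., 2023), or an iterated
logarithm for a single mean (Vovk and Wang, 2026). They do not determine
the cost of adaptation at a given clipping level or the effect of delay on
that cost.

In this article, we find the minimax cost, over all interval procedures, as
a function of clipping, delay, and burn-in. The setting is that of bounded
outcomes, large weekly cohorts, and probabilities that may depend on a
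finely divided covariate, with delay and burn-in each at most a quarter of
accrual. Unless the burn-in is large, the cost is polynomial in $R$. It is
incurred even on schedules that are in fact nonadaptive. Delay reduces it,
because a cohort's weights may then depend on the probabilities used for
later cohorts.

Section 2 gives the framework and evaluates the stabilizing weights.
Section 3 constructs new intervals, and Section 4 states the matching lower
bounds. Examples appear in Section 5 and proofs in the appendices.

\section{Background and preliminaries}

\subsection{Notation and assumptions}

Fix a regime $d$ in a SMART with $K$ stages and at least two options at each
stage. Let $\Xbar=(X_1,\ldots,X_K)$ be a subject's covariates, $Y$ the
outcome, and $C$ the indicator that all $K$ treatments agree with $d$. Let
$(\Xbar^*,Y^*)$ be the potential covariates and outcome under $d$, and put
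$\theta=E(Y^*)$ and $\sigma^2=\mathrm{var}(Y^*)$. Subjects' potential
outcomes are independent and identically distributed, and
$(\Xbar,Y)=(\Xbar^*,Y^*)$ when $C=1$.

A \emph{law} is any distribution of potential outcomes with $|Y|\le1$ and
$\sigma\ge\sigma_0$, for a fixed $\sigma_0\in(0,1)$. The baseline covariate
may take any value in $[0,1]$, and no smoothness is imposed. We write $E^*$
for expectation over a new copy of $(\Xbar^*,Y^*)$ with the trial data held
fixed, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

\subsection{Subject accrual and randomization processes}

A cohort of $n$ subjects enrolls in each week $t=1,\ldots,T$. Let $\calF_t$
be generated by the records of cohorts $1,\ldots,t$ and by an independent
random seed. A \emph{design} chooses history-dependent randomization
probabilities for each cohort, and members of the cohort are randomized
independently with these probabilities. We impose three conditions.
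\begin{itemize}
\item[(D1)] \emph{Delay.} The probabilities for cohort $t$, at all stages,
are $\calF_{t-L}$-measurable. Here $1\le L\le T$, and $\calF_s=\calF_0$ for
$s<0$.
\item[(D2)] \emph{Clipping.} At stage $k$, the option recommended by $d$ has
probability in a given interval $[\pi_{k,-},\pi_{k,+}]\subset(0,1)$.
\item[(D3)] \emph{Burn-in.} The first $t^*\ge0$ cohorts use prescribed
constant probabilities.
\end{itemize}
Condition (D1) holds for the up-front algorithms of Norwood et al.\ (2024)
that use completed subjects, with $L$ set by the length of follow-up. It
holds for their sequential algorithm, with $L$ set by the time from the last
decision to the outcome. Their up-front algorithm with interim data
satisfies it with $L=1$.

Let $\pi_-=\prod_k\pi_{k,-}$ and $R=\prod_k(\pi_{k,+}/\pi_{k,-})$. Let
$\Pi_t(\overline x)$ be the product of cohort $t$'s probabilities of
following $d$ along the covariate path $\overline x$. Define the \emph{rate}
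and the cumulative rate by
\[
r_t(\overline x)=\Pi_t(\overline x)/\pi_-\in[1,R],\qquad
I_t(\overline x)=\sum_{s\le t}r_s(\overline x).
\]
With $r_0$ the rate during burn-in, put
\begin{equation}
\delta=L/T,\qquad \beta=r_0t^*/T,\qquad
\Psi=\frac{R}{\log^2R+(\delta R)^{1/2}+\beta}.
\label{eq:Psi}
\end{equation}
For a subject in cohort $t$ and a bounded, $\calF_{t-1}$-measurable function
$g$, sequential randomization gives the usual identity
\begin{equation}
E\{Cg(\Xbar,Y)/\Pi_t(\Xbar)\mid\calF_{t-1}\}=E^*g(\Xbar^*,Y^*).
\label{eq:ipw}
\end{equation}

\subsection{Validity and inflation}

If the schedule is deterministic, the normalized inverse probability
weighted (IPW) estimator based on the pooled propensity $T^{-1}\sum_t\Pi_t$
has asymptotic variance at most
\begin{equation}
v=\frac1{n\pi_-}E^*\left\{\frac{(Y^*-\theta)^2}{I_T(\Xbar^*)}\right\}
\ \ge\ \frac{\sigma^2}{n\pi_-RT}.
\label{eq:v}
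\end{equation}
We use $v$, evaluated at the realized probabilities, as the benchmark under
every design.

A \emph{procedure} is a sequence of intervals $\mathrm{CI}_n$ computed from
the subjects' records and from the randomization probabilities of every
cohort at every history. It is \emph{valid} if
\[
\liminf_{n\to\infty}\ \inf_{\text{laws, designs}}
P(\theta\in\mathrm{CI}_n)\ge1-\alpha .
\]
Its \emph{inflation} is the infimum of the numbers $c$ for which
\begin{equation}
\sup_{\text{laws, designs}}
P\{|\mathrm{CI}_n|>2z_\alpha(cv)^{1/2}\}\longrightarrow0,
\label{eq:inflation}
\end{equation}
where $|\cdot|$ denotes length. Let $\calC$ be the infimum of the inflation
over valid procedures. In these limits $T$ and the constants in (D1)--(D3)
are fixed. Limits in $R$ are taken afterward.

The weighted IPW estimator of Norwood et al.\ (2024) aims to give cohort $t$
a weight proportional to $\nu_t^{-1/2}$, where
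$\nu_t=E^*\{(Y^*-\theta)^2/\Pi_t(\Xbar^*)\}$. With these ideal weights its
squared standard error is
$v_{\mathrm{stab}}=T/\{n(\sum_t\nu_t^{-1/2})^2\}$.

\begin{prop}
Let $t^*\le T/4$ and let $T-t^*$ be even. The supremum of
$v_{\mathrm{stab}}/v$ over laws and schedules lies between $3/32$ and $16/9$
times $R/(1+\beta t^*/T)$. If $t^*=0$, it equals $(R+1)^2/(4R)$.
\end{prop}

The lower bounds in Proposition 1 use an outcome independent of covariates
and treatments, so augmenting the estimator does not remove the loss.

\section{Weighted estimators with history-specific quotas}

\subsection{Filling a quota}

Weights that depend on the covariate path can exploit each history in the
weeks when it is well sampled. To avoid bias, we choose them before the
cohort is observed and make them sum to one along every path.

Fix a quota $q\in(0,\infty]$. Let
$b_t(\overline x)=\{1-I_t(\overline x)/q\}_+$ be the share of the quota
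unfilled after week $t$, with $b_0=1$. A \emph{block} is either a set of at
most $L$ consecutive weeks or the burn-in period. For a block $\calB$ with
first week $s$, define
\begin{equation}
w_t^{\calB}=
\begin{cases}
b_{t-1}-b_t,&t<s,\\[2pt]
b_{s-1}\,r_t\big/\sum_{u\in\calB}r_u,&t\in\calB,\\[2pt]
0,&\text{otherwise.}
\end{cases}
\label{eq:w}
\end{equation}
Before the block, weight is spent in proportion to the rate until the quota
is filled. The block supplies the remainder, so that
$\sum_tw_t^{\calB}\equiv1$. By (D1) and (D3), all rates in the block are
$\calF_{s-1}$-measurable, and hence $w_t^{\calB}$ is
$\calF_{t-1}$-measurable. Let $\widehat\theta_{\calB}$ solve
\begin{equation}
\sum_{t=1}^T\sum_{i=1}^n
\frac{w_t^{\calB}(\Xbar_{ti})\,C_{ti}}{\Pi_t(\Xbar_{ti})}\,(Y_{ti}-\theta)=0.
\label{eq:ee}
\end{equation}

\subsection{Combining blocks}

Choose disjoint blocks $\calB_1,\ldots,\calB_M$, with first weeks
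$s_1<\cdots<s_M$, and positive constants $g_j$ summing to one. Let
$\widetilde\theta$ and $\widehat\sigma^2$ be the IPW estimators of $\theta$
and $\sigma^2$ from the first cohort. For each $t\in\calB_j$, take the sample
variance of cohort $t$'s summands in (\ref{eq:ee}) for the block $\calB_j$,
evaluated at $\widetilde\theta$. Let $\widehat\omega_j^2$ be the larger of
$n^{-1/5}$ and the sum of these variances. Set
$W_j=g_j^{1/2}/\widehat\omega_j$. For positive $\alpha_1,\alpha_2$ with sum
$\alpha$, the proposed interval is
\begin{equation}
\frac{\sum_jW_j\widehat\theta_{\calB_j}}{\sum_jW_j}\ \pm\ n^{-1/2}
\left[\frac{z_{\alpha_1}}{\sum_jW_j}
+\widehat\sigma\left\{\frac{2\log(2/\alpha_2)}{q\pi_-}\right\}^{1/2}\right].
\label{eq:ci}
\end{equation}
The first term in the margin comes from the inverse normal combination of
studentized batches (Lehmacher and Wassmer, 1999; Zhang et al., 2020). The
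second covers the quota-filling contributions, which the $M$ estimators
share.

\begin{thm}
Under (D1)--(D3), the interval (\ref{eq:ci}) is valid. Suppose that every
sequence of rates allowed by (D2) and (D3) satisfies
\begin{equation}
\sum_{j=1}^M\frac{g_j^2\,b_{s_j-1}^2}{\sum_{u\in\calB_j}r_u}
\le\frac{\Gamma}{I_T}.
\label{eq:Gamma}
\end{equation}
Then its inflation is at most
$z_\alpha^{-2}\big[z_{\alpha_1}\Gamma^{1/2}
+\{2\log(2/\alpha_2)RT/q\}^{1/2}\big]^2$.
\end{thm}

The following choices correspond to the three terms in the denominator of
$\Psi$. Appendix A verifies the stated values of $\Gamma$.
\begin{itemize}
\item[(a)] \emph{Harmonic weights.} Make each week a block. With
$u_0=T(\log R)^3/R$, take $q=Ru_0$ and $g_t=\{H(u_0+T-t+2)\}^{-1}$, where
$H$ is the normalizing constant. Then $\Gamma=R/H^2$.
\item[(b)] \emph{Final window.} Use the last $L$ weeks as the only block,
with $q=(RTL)^{1/2}$. Then $\Gamma=1+(R/\delta)^{1/2}$.
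\item[(c)] \emph{Burn-in.} If $t^*>0$, use the burn-in as the only block,
with $q=\infty$. Then $\Gamma=R/\beta$.
\end{itemize}

\section{Limits on post-trial inference}

Our main result shows that the best of these three choices is optimal in
order among all procedures. Competing intervals need not be based on
weighting, unbiased estimation, or a normal limit.

\begin{thm}
Assume (D1)--(D3) with $R\ge3$, $L\le T/4$, and $t^*\le T/4$. There is a
constant $c_\alpha$, depending only on $\alpha$, such that
\[
\Psi/14\ \le\ \calC\ \le\ c_\alpha\Psi .
\]
Along any sequence of such settings with $R\to\infty$ and
$(\delta R)^{1/2}+\beta=o(\log^2R)$,
\begin{equation}
\calC=\{1+o(1)\}\,R/\log^2R .
\label{eq:sharp}
\end{equation}
The lower bounds persist if (\ref{eq:inflation}) is required only for
deterministic schedules and for a single law $P_0$. Under $P_0$, $X_1$ is
uniform on $[0,1]$, later covariates are constant, and $Y$ is a fair sign
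independent of covariates and treatments.
\end{thm}

We outline the lower bound here and prove it in Appendix B. Divide the range
of $X_1$ into strata, whose number may grow arbitrarily slowly with $n$.
After an initial period, each stratum is held at the lowest rate until a
random week, when it is released to the highest rate. Most strata are
released early, so $v$ is small.

Now raise the mean outcome slightly in a few strata and never release them.
In the other strata, make release slightly more likely after good outcomes.
This selection can be tuned so that the past outcomes of the strata still
being held look no better than those of the strata just released. Learning
which strata were held therefore does not help to reinterpret their earlier
data. A week in which a fraction $f$ of the strata are still in question
contributes information proportional to $1/f$.

Let $f$ decline in proportion to the time remaining, through about $\log R$
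scales. Both the total information and $v$ then acquire a factor $\log R$,
which explains the term $\log^2R$. Outcomes from the last $L$ weeks cannot
affect any probability, so they cannot be disguised. Balancing their
contribution against that of the initial period gives $(\delta R)^{1/2}$.

This argument varies the design together with the law. It applies to
procedures that, like the weighted estimators in Section 1, are justified
from the recorded probabilities alone. One might hope to avoid the bound by
giving the analyst the algorithm. For a sequence of designs indexed by $n$,
define validity and inflation as in Section 2.3, but with only the law
varying. Let $\calC_{\mathrm{known}}$ be the supremum, over design sequences,
of the smallest inflation of a valid procedure built for that sequence.
Clearly $\calC_{\mathrm{known}}\le\calC$.

\begin{thm}
Assume (D1)--(D3) with $L\le T/16$, $t^*\le T/4$, and $1+\beta\le R/16$.
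Then $\calC_{\mathrm{known}}\ge\Psi/34$. If $R\to\infty$ and
$(\delta R)^{1/2}+\beta=o(\log^2R)$, then (\ref{eq:sharp}) also holds for
$\calC_{\mathrm{known}}$.
\end{thm}

The proof stores the release rule in the outcome distribution of a vanishing
fraction of the population, using the secret sharing scheme of Shamir
(1979). A fixed, public algorithm reads the entries it needs by sampling them
at the highest rate. Clipping forces some sampling of the other entries, but
too little to reveal them.

\section{Examples}

Table 1 compares Proposition 1 with Theorem 2. With fast feedback and no
burn-in, the worst-case relative length of the stabilized interval can be
reduced by a factor asymptotic to $(\log R)/2$, and by no more. With a delay
that is a fixed fraction of accrual, the possible reduction has order
$R^{1/4}$. When $\beta$ dominates the denominator of $\Psi$, an interval that
discards all adaptively randomized subjects is already minimax up to a
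constant.

\begin{table}[ht]
\centering
\caption{Worst-case ratio of squared lengths as $R\to\infty$, under the
conditions of Proposition 1 and Theorem 2. The symbol $\asymp$ denotes
equality up to constants depending only on $\alpha$.}
\smallskip
\begin{tabular}{lcc}
\hline
Setting & Stabilizing weights & Best valid interval\\
\hline
$t^*=0$, $\delta R=o(\log^4R)$ & $\sim R/4$ & $\sim R/\log^2R$\\
$t^*=0$, $\delta$ fixed & $\sim R/4$ & $\asymp(R/\delta)^{1/2}$\\
$\beta\ge\log^2R+(\delta R)^{1/2}$ & $\asymp R/(1+\beta t^*/T)$
 & $\asymp R/\beta$\\
\hline
\end{tabular}
\end{table}

The delay term can dominate even with a long burn-in. Suppose there are
$A\ge3$ options at each stage, each given probability at least $1/(2A)$.
Suppose also that the burn-in is uniform, $t^*=L=T/4$, and $T$ is a multiple
of eight. Then $R=(A+1)^K$ and $\beta=2^K/4$. Stabilizing weights have a
worst-case ratio of order $\{(A+1)/2\}^K$. The optimal order is
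$(A+1)^{K/2}$, and choice (b) attains it. With many options the improvement
is exponential in the number of stages, but so is the unavoidable loss.

\section{Discussion}

We have determined the worst-case cost of requiring an interval for the value
of a regime to be valid under clipped, covariate-dependent RAR. Clipping,
delay, and burn-in each protect inference, and (\ref{eq:Psi}) puts them on a
common scale. Delay is usually regarded only as an obstacle to adaptation.
Choice (b) shows how the final analysis can benefit from it.

The results have several limitations. They are minimax statements, and
(\ref{eq:ci}) need not be shorter than the stabilized interval in a given
trial. Apart from (\ref{eq:sharp}), we have not optimized constants. The
simulations of Norwood et al.\ (2024) devote more than half of accrual to
burn-in and fall outside Theorem 2. Our lower bounds need a growing number of
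strata, and Theorem 3 also uses a highly irregular outcome distribution on a
small part of the population. Finally, the least favorable designs are not
Thompson samplers. We leave open the best inflation for an interval
calibrated to one specified Thompson sampling algorithm.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., Basu, S., Schnabel, T., and Joachims, T. (2017). Effective
evaluation using logged bandit feedback from multiple loggers. \emph{KDD}.

Bibaut, A., Dimakopoulou, M., Kallus, N., Chambaz, A., and van der Laan, M.
(2021). Post-contextual-bandit inference. \emph{NeurIPS}.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals
of Probability} 3, 100--118.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021).
Confidence intervals for policy evaluation in adaptive experiments.
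\emph{Proceedings of the National Academy of Sciences} 118.

Kallus, N., Saito, Y., and Uehara, M. (2021). Optimal off-policy evaluation
from multiple logging policies. \emph{ICML}.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J.
(2021). Near-optimal inference in adaptive linear regression.
arXiv:2107.02266.

Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in
group sequential trials. \emph{Biometrics} 55, 1286--1290.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. (2023).
Statistical limits of adaptive linear models: low-dimensional estimation and
inference. arXiv:2310.00532.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the
mean outcome under a possibly non-unique optimal treatment strategy.
\emph{Annals of Statistics} 44, 713--742.

Norwood, P., Davidian, M., and Laber, E. (2024). Adaptive randomization
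methods for sequential multiple assignment randomized trials (SMARTs) via
Thompson sampling. arXiv:2401.03268.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality
appropriate (CODA) asymptotic theory for semi-parametric models.
\emph{Statistics in Medicine} 16, 285--319.

Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM}
22, 612--613.

Shi, L., Wang, J., and Wu, T. (2023). Statistical inference on multi-armed
bandits with delayed feedback. \emph{ICML}.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.

Vovk, V. and Wang, R. (2026). Confidence intervals for causal effects in
sequential decision making. arXiv:2605.25687.

Zhan, R., Hadad, V., Hirshberg, D. A., and Athey, S. (2021). Off-policy
evaluation via adaptive weighting with data from contextual bandits.
\emph{KDD}.

Zhang, K. W., Janson, L., and Murphy, S. A. (2020). Inference for batched
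bandits. \emph{NeurIPS}.

Zhang, K. W., Janson, L., and Murphy, S. A. (2021). Statistical inference
with M-estimators on adaptively collected data. \emph{NeurIPS}.

\endgroup

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Theory on Weighted Estimators}

\head{Proof of Proposition 1}

Put $y=\beta t^*/T$, so that $t^*r_0^{1/2}/T=y^{1/2}$. We have
$\pi_-\nu_t=\sigma^2/r_0$ during burn-in and $\pi_-\nu_t\le\sigma^2$
afterward. With (\ref{eq:v}), this gives
\[
v_{\mathrm{stab}}/v\le R/(y^{1/2}+3/4)^2\le(16/9)R/(1+y).
\]
For the reverse bound take the law $P_0$. After burn-in, let the two halves
of $[0,1]$ alternate between rates $1$ and $R$ in opposite phase. Then
$\pi_-\nu_t=(1+1/R)/2\ge1/2$ after burn-in, and $I_T\ge3RT/8$. Hence
\[
v_{\mathrm{stab}}/v\ge(3/8)R/(y^{1/2}+2^{1/2})^2\ge(3/32)R/(1+y).
\]
When $t^*=0$, this schedule has $I_T=T(R+1)/2$ and gives the ratio
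$(R+1)^2/(4R)$. No schedule gives more. Indeed, Jensen's inequality yields
$nv_{\mathrm{stab}}\le T^{-2}\sum_t\nu_t$, and Kantorovich's inequality
yields $T^{-2}\sum_tr_t^{-1}\le(R+1)^2/(4RI_T)$ along every covariate
path. \qed

\head{Proof of Theorem 1}

It suffices to argue along an arbitrary sequence of laws and designs. All
summands in (\ref{eq:ee}) are bounded by $2/\pi_-$, and $T$ and $M$ are
fixed.

\emph{Decomposition.} By (\ref{eq:ipw}), a summand from cohort $t$,
evaluated at the true $\theta$, has conditional mean
$E^*\{w_t^{\calB}(\Xbar^*)(Y^*-\theta)\}$. These means add to zero over $t$
because $\sum_tw_t^{\calB}\equiv1$. We may therefore center every summand at
its conditional mean without changing the sum. The same reasoning gives
$n^{-1}\sum_{t,i}w_t^{\calB}C_{ti}/\Pi_t=1+O_P(n^{-1/2})$.

Let $F_t$ be $n^{-1/2}$ times the sum of the centered terms from cohorts
$s\le t$, formed with weights $b_{s-1}-b_s$. Let $G_j$ be $n^{-1/2}$ times the
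sum of the centered terms from the cohorts in $\calB_j$, formed with weights
$w_t^{\calB_j}$. Both are $O_P(1)$, and
\begin{equation}
n^{1/2}(\widehat\theta_{\calB_j}-\theta)=F_{s_j-1}+G_j+o_P(1).
\label{eq:decomp}
\end{equation}

\emph{The quota terms.} We have $0\le b_{t-1}-b_t\le r_t/q$ and
$\sum_t(b_{t-1}-b_t)\le1$. Viewed subject by subject, $F$ is thus a
martingale with increments $O(n^{-1/2})$ and predictable variation at most
\[
\pi_-^{-1}E^*\Big\{(Y^*-\theta)^2\sum_t(b_{t-1}-b_t)^2/r_t\Big\}
\le\sigma^2/(q\pi_-).
\]
Freedman's (1975) inequality states that a martingale starting at zero, with
increments bounded by $\rho$ and predictable variation at most $V$, satisfies
$P(\max|F|\ge y)\le2\exp\{-y^2/(2V+2\rho y/3)\}$. Let $\mu_n$ be the second
term in the brackets of (\ref{eq:ci}). Since $\sigma\ge\sigma_0$ and
$\widehat\sigma-\sigma=o_P(1)$, it follows for finite $q$ and any
$e_n=o_P(1)$ that
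\begin{equation}
\limsup_nP\big(\max_t|F_t|+e_n>\mu_n\big)\le\alpha_2 .
\label{eq:F}
\end{equation}

\emph{The block terms.} Given $\calF_{s_j-1}$, the subjects in $\calB_j$ are
independent. By (\ref{eq:ipw}),
\begin{equation}
\omega_j^2:=\mathrm{var}(G_j\mid\calF_{s_j-1})
\le\pi_-^{-1}E^*\Big\{(Y^*-\theta)^2\,b_{s_j-1}^2\Big/
\sum_{u\in\calB_j}r_u\Big\}.
\label{eq:omega}
\end{equation}
The sum of sample variances estimates $\omega_j^2$ with error
$O_P(n^{-1/2})$. Hence $\widehat\omega_j/\max(\omega_j,n^{-1/10})\to1$ in
probability, and $\sum_jW_jG_j=O_P(1)$.

Let $\zeta_j=G_j/\omega_j$ if $\omega_j\ge n^{-1/10}$, and otherwise let
$\zeta_j$ be an independent standard normal variable. By the Berry--Esseen
theorem, the distribution function of $\zeta_j$, given $\calF_{s_j-1}$ and the
earlier $\zeta$'s, is uniformly within $O(n^{-2/5})$ of $\Phi$. Thus
$\zeta_1,\ldots,\zeta_M$ are asymptotically independent standard normal, and
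$\zeta=\sum_jg_j^{1/2}\zeta_j$ is asymptotically standard normal.

On the event that every $\omega_j\ge n^{-1/10}$, we have
$\sum_jW_jG_j=\zeta+o_P(1)$. On its complement,
$1/\sum_jW_j=O_P(n^{-1/10})$. Since $1/\sum_jW_j$ is bounded, in both cases
\[
\frac{|\sum_jW_jG_j|}{\sum_jW_j}\le\frac{|\zeta|}{\sum_jW_j}+o_P(1).
\]
The weighted average of the $F_{s_j-1}$ is at most $\max_t|F_t|$ in absolute
value. By (\ref{eq:decomp}) and (\ref{eq:F}), the limiting probability of
noncoverage is at most $\alpha_1+\alpha_2$.

If $q=\infty$, then $F=0$ and $b\equiv1$. Each summand vanishes with
probability at least $1-R\pi_->0$, so its variance is at least $1-R\pi_-$
times its second moment. Hence each $\omega_j$ is bounded away from zero. The
error of the center of (\ref{eq:ci}), multiplied by $n^{1/2}\sum_jW_j$, is then
$\zeta+o_P(1)$, and validity again follows.

\emph{Length.} Jensen's inequality gives
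$\sum_jW_j=\sum_jg_j(g_j\widehat\omega_j^2)^{-1/2}
\ge(\sum_jg_j^2\widehat\omega_j^2)^{-1/2}$. By (\ref{eq:omega}) and
(\ref{eq:Gamma}),
\[
\Big(\sum_jW_j\Big)^{-2}\le\sum_jg_j^2\omega_j^2+o_P(1)\le\Gamma nv+o_P(1).
\]
By (\ref{eq:v}), $\sigma^2/(q\pi_-)\le(RT/q)nv$, and $nv$ is bounded away from
zero. Substituting in (\ref{eq:ci}) gives the bound on the inflation. \qed

\head{Choosing the Blocks: Upper Bounds in Theorem 2}

Write $m=\log R>1$. For choice (a), let $t'$ be the last week with
$b_{t'-1}>0$. Then $I_{t'-1}<Ru_0$, so $I_T\le R(u_0+T-t'+1)$. As $r_t\ge1$
and $b_t\le1$, the left side of (\ref{eq:Gamma}) is at most
\[
\frac1{H^2}\sum_{t\le t'}\frac1{(u_0+T-t+2)^2}
\le\frac1{H^2(u_0+T-t'+1)}\le\frac R{H^2I_T}.
\]
Also $RT/q=R/m^3$. Because $1/T\le\delta$,
\[
H\ge\log\{1+T/(u_0+2)\}\ge\log\{1+R/(m^3+2\delta R)\}.
\]
If $\delta R\le m^4$, then $H\ge\log\{1+R/(3m^4)\}$. The ratio of this bound
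to $m$ is positive and continuous for $R\ge3$ and tends to one. With
$\alpha_1=\alpha_2$, the inflation is therefore at most a constant times
$R/m^2$. With $\alpha_2=m^{-1/2}$ and $R\to\infty$, it is at most
$\{1+o(1)\}R/m^2$, which is the upper bound in (\ref{eq:sharp}).

For choice (b), the left side of (\ref{eq:Gamma}) vanishes unless
$I_{T-L}<q$. In that case its product with $I_T$ is at most
\[
I_T/(I_T-I_{T-L})\le1+q/L=1+(R/\delta)^{1/2}.
\]
Also $RT/q=(R/\delta)^{1/2}\ge1$, so the inflation is at most a constant
times $R/(\delta R)^{1/2}$.

For choice (c), the left side of (\ref{eq:Gamma}) is
$1/(\beta T)\le(R/\beta)/I_T$.

Selecting (a), (b), or (c) according to which of $m^2$, $(\delta R)^{1/2}$,
and $\beta$ is largest gives $\calC\le c_\alpha\Psi$. \qed

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: Theory on Lower Bounds}

\head{Overview}

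We first derive a bound from an arbitrary distribution of release times, then
choose that distribution, and finally make the algorithm public. Mixing over
many strata is a classical device; see Robins and Ritov (1997). Here the
mixture is over laws and designs jointly.

Fix holding rates $\rho_1,\ldots,\rho_T\in[1,R]$ and numbers
$1=f_0\ge f_1\ge\cdots\ge f_T>0$, with $\rho_t=r_0$ and $f_t=1$ for
$t\le t^*$. Let $\tau\in\{1,\ldots,T+1\}$ have the \emph{reference
distribution} $P(\tau>t)=f_t$. A stratum with release time $\tau$ has rate
$\rho_t$ for $t<\tau$ and rate $R$ for $t\ge\tau$. By continuity, each rate
can be realized within (D2), with the remaining probability divided equally
among the other options. Define
\begin{equation}
J=\sum_{s=1}^T\frac{\rho_s}{f_{(s+L-1)\wedge T}},\qquad
V=E\Big[\Big\{\sum_{t<\tau}\rho_t+R(T+1-\tau)\Big\}^{-1}\Big].
\label{eq:JV}
\end{equation}

\begin{lem}
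If a valid procedure satisfies (\ref{eq:inflation}) over deterministic
schedules under $P_0$, then $c\ge1/(JV)$.
\end{lem}

\head{Proof of Lemma 1}

\emph{Construction.} Divide $[0,1]$ into $S$ equal strata, where $S\to\infty$
and $S\le\log n$. Let $Q_0$ be the distribution of the trial under $P_0$ when
the strata receive independent reference release times. It is a mixture of
deterministic schedules. By the law of large numbers, $nv\to V/\pi_-$ in
$Q_0$-probability.

Within a stratum, let $Z_t$ be $(S/n)^{1/2}$ times the sum of the outcomes of
subjects with $C=1$ in cohorts $1,\ldots,t$. Put $Z_t=0$ for $t\le0$. Obtain
$\widetilde Z_t$ by truncating $Z_t$ to $[-S^{1/4},S^{1/4}]$ and rounding
toward zero to a multiple of $1/S$. Let $U_t=1(\tau>t)/f_t$. Under the
reference distribution, $U$ is a martingale with $U_0=1$ and
$\sum_t|U_t-U_{t-1}|\le2/f_T$.

Fix $\vartheta\in\mathbb R$, and put $\eta=f_T/10$ and
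$\varepsilon=\vartheta/(\eta S^{1/2})$. Mark the strata independently with
probability $\eta$. In a marked stratum, $Y^*$ is a sign with mean
$a=\vartheta/(\eta n^{1/2})$, and $\tau=T+1$. All other potential outcomes
are fair signs. In an unmarked stratum, define
\[
D_t=1-\frac\eta{1-\eta}\sum_{s\le t}
(1+\varepsilon\widetilde Z_{s-L})(U_s-U_{s-1}).
\]
For large $n$ we have $|\varepsilon\widetilde Z_s|\le1$, so $D_t\ge5/9$.

Suppose an unmarked stratum has $\tau>t-1$. The reference probabilities of
holding and releasing it in week $t$ are $f_t/f_{t-1}$ and $1-f_t/f_{t-1}$.
Multiply each by the value of $D_t/D_{t-1}$ that the decision would produce.
The results are nonnegative, and they sum to one because $U$ is a reference
martingale. They use outcomes only from cohorts up to $t-L$. For each set of
marks, this defines a law and a design satisfying (D1)--(D3).

Let $Q_\vartheta$ be the mixture over the marks. A valid procedure has
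limiting coverage at least $1-\alpha$ under this mixture. Moreover,
$n^{1/2}\theta\to\vartheta$ in probability, because the fraction of marked
strata tends to $\eta$.

\emph{Likelihood ratio.} Generate treatments from independent uniform
variables. Add these variables to the data, which can only help the analyst,
and condition on them and on the covariates. Their distribution does not
depend on $\vartheta$, and the strata are now independent. By Chernoff's
bound, with probability tending to one, the number of subjects in each
stratum and cohort $t$ who would follow $d$ at rate $\rho\in\{\rho_t,R\}$ is
$\{1+o(1)\}n\pi_-\rho/S$, uniformly. We work on this event.

In one stratum let $\Lambda=\prod(1+aY_i)$, the product being over subjects
with $C_i=1$. Relative to $Q_0$, a marked stratum has likelihood ratio
$U_T\Lambda$. An unmarked stratum has likelihood ratio $D_T$, since the
factors $D_t/D_{t-1}$ telescope. The mixture has likelihood ratio
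\[
\eta U_T\Lambda+(1-\eta)D_T=1+\xi,\qquad
\xi=\eta\Big\{U_T(\Lambda-1)
-\varepsilon\sum_t\widetilde Z_{t-L}(U_t-U_{t-1})\Big\}.
\]
In particular, $\vartheta=0$ recovers $Q_0$. Write $\xi=\eta\varepsilon G+e$,
where summation by parts gives
\[
G:=U_TZ_T-\sum_tZ_{t-L}(U_t-U_{t-1})
=\sum_{s=1}^T(Z_s-Z_{s-1})\,U_{(s+L-1)\wedge T}.
\]
Under $Q_0$ and given $\tau$, the increments of $Z$ are independent scaled
sums of fair signs. When $U_{(s+L-1)\wedge T}\ne0$, the rate in week $s$ is
$\rho_s$. Also $E(U_t^2)=1/f_t$. Hence, uniformly over strata,
\[
E(G)=0,\qquad E(G^2)\to\mathcal J:=\pi_-J,\qquad E(G^4)=O(1).
\]

We next bound $e$. Given $\tau$, let $k=O(n/S)$ be the number of factors in
$\Lambda$. Then
\[
E\{(\Lambda-1-\varepsilon Z_T)^2\mid\tau\}=(1+a^2)^k-1-ka^2=O(S^{-2}).
\]
Bounded fourth moments give $E(Z_t-\widetilde Z_t)^2=O(S^{-1/2})$. Since $U$
is bounded, $E(e^2)=O(S^{-3/2})$. Also $E(e)=0$, because $E(\xi)=E(G)=0$.

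Index the strata by $h$ and put $\Delta_n=S^{-1/2}\sum_hG_h$. These moment
bounds and independence imply
\[
\sum_h\xi_h=\vartheta\Delta_n+o_P(1),\qquad
\sum_h\xi_h^2=\vartheta^2\mathcal J+o_P(1),\qquad
\max_h|\xi_h|=o_P(1).
\]
By Lyapunov's theorem, $\Delta_n$ converges in distribution to
$N(0,\mathcal J)$. Expanding $\sum_h\log(1+\xi_h)$ gives, under $Q_0$,
\begin{equation}
\log(dQ_\vartheta/dQ_0)=\vartheta\Delta_n-\vartheta^2\mathcal J/2+o_P(1).
\label{eq:lan}
\end{equation}
The limiting likelihood ratio has mean one. The likelihood ratios are
therefore uniformly integrable, and $Q_\vartheta$ is contiguous to $Q_0$
(van der Vaart, 1998, Chapter 6).

\emph{Length.} Put $\ell=2z_\alpha(cV/\pi_-)^{1/2}$, fix $\gamma>0$, and let
$\vartheta_j=j(\ell+4\gamma)$ for $j=1,\ldots,M$. Let $E_j$ be the event that
$n^{1/2}\mathrm{CI}_n$ has length at most $\ell+\gamma$ and meets
$[\vartheta_j-\gamma,\vartheta_j+\gamma]$. These events are disjoint.

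The length condition has probability tending to one under $Q_0$, and by
contiguity under each $Q_{\vartheta_j}$. Validity then gives
$\liminf Q_{\vartheta_j}(E_j)\ge1-\alpha$. With
$\lambda=(\ell+4\gamma)\mathcal J^{1/2}$ and $\varphi$ the standard normal
density, (\ref{eq:lan}) yields
\[
M(1-\alpha)\le\lim_nE_{Q_0}\max_j\frac{dQ_{\vartheta_j}}{dQ_0}
=\int\max_j\varphi(x-j\lambda)\,dx
=1+(M-1)\{2\Phi(\lambda/2)-1\}.
\]
Letting $M\to\infty$ and then $\gamma\to0$ gives
$\ell\mathcal J^{1/2}\ge2z_\alpha$, that is, $cVJ\ge1$. \qed

\head{Choosing the Release Times: Lower Bounds in Theorem 2}

Let $m=\log R$, $t_1=\lceil T/2\rceil$, and $t_2=t_1+L-1<3T/4$. Put
\[
\overline r_0=1+(r_0-1)t^*/T\le1+\beta,\qquad
\overline r=\max\{\overline r_0,(\delta R)^{1/2}\}.
\]
Take $\rho_t=1$ for $t>t_1$. For $t^*<t\le t_1$, take a common value of
$\rho_t$ such that $\sum_t\rho_t=\overline rT$. This is possible because
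$t_1-t^*\ge T/4$ and $(\delta R)^{1/2}\le R^{1/2}/2\le1+(R-1)/4$.

For $t_2\le t\le T$, let $y_t=\sum_{s\le t}\rho_s+R(T-t)$, the cumulative rate
at the end of the trial when $\tau=t+1$. Write $y_*=y_{t_2}$. Then
\[
y_{t-1}-y_t=R-1,\qquad y_T=\overline rT\ge T,\qquad RT/4\le y_*\le RT.
\]
For a number $0<\kappa\le m/2$, define
\[
f_t=1\quad(t\le t_2),\qquad
f_t=\frac{\kappa y_t/m+y_T/2}{y_*}\quad(t>t_2).
\]
This sequence is positive, nonincreasing, and at most one.

Summation by parts and the inequality
$1-y_t/y_{t-1}\le\log(y_{t-1}/y_t)$ give
\[
V=\frac1{y_*}+\sum_{t=t_2+1}^Tf_t\Big(\frac1{y_t}-\frac1{y_{t-1}}\Big)
\le\frac1{y_*}\Big\{1+\frac\kappa m\log\frac{y_*}{y_T}+\frac12\Big\}
\le\frac{\kappa+3/2}{y_*}.
\]
Similarly, $1/y_t\le(R-1)^{-1}\log(y_t/y_{t+1})$, so
\[
J=\sum_{s\le t_1}\rho_s+\sum_{t=t_2+1}^{T-1}\frac1{f_t}+\frac L{f_T}
\le y_T+\frac{y_*m^2}{\kappa(R-1)}+\frac{2Ly_*}{y_T}.
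\]
Since $4\overline r+2\delta R/\overline r\le4(1+\beta)+6(\delta R)^{1/2}$,
multiplying the two bounds gives
\begin{equation}
RJV\le\Big(\kappa+\frac32\Big)
\Big\{\frac R{R-1}\,\frac{m^2}\kappa+4(1+\beta)+6(\delta R)^{1/2}\Big\}.
\label{eq:product}
\end{equation}

With $\kappa=1/2$ and $R\ge3$, the right side is at most
\[
6m^2+8+8\beta+12(\delta R)^{1/2}\le14\{m^2+(\delta R)^{1/2}+\beta\}.
\]
Lemma 1 gives $\calC\ge\Psi/14$.

If $(\delta R)^{1/2}+\beta=o(m^2)$, let $\kappa\to\infty$ slowly enough that
$\kappa\le m/2$ and $\kappa\{1+\beta+(\delta R)^{1/2}\}=o(m^2)$. The right side
of (\ref{eq:product}) is then $\{1+o(1)\}m^2$. This proves the lower bound in
(\ref{eq:sharp}) and completes the proof of Theorem 2. \qed

\head{Making the Algorithm Public: Proof of Theorem 3}

Let $w=\lceil2\overline r_0T/R\rceil$ and $L'=2L+w-1$. The assumptions give
$R\ge16$ and $L'\le2L+2\overline r_0T/R\le T/4$. Use the preceding
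construction with delay $L'$ in place of $L$ and with
$S=\lfloor\log n\rfloor$. We implement it, for all $\vartheta$ and all marks,
by a single design with delay $L$.

\emph{The table.} Fix $\vartheta$, the marks, and the random numbers used for
release decisions. For stratum $h$ and week $t>t_2$, the bit $1(\tau_h>t)$ is
then a deterministic function of that stratum's values
$\widetilde Z_1,\ldots,\widetilde Z_{t-L'}$. Call each possible argument
$(h,t,\widetilde z_1,\ldots,\widetilde z_{t-L'})$ an \emph{entry}. The set of
entries does not depend on $\vartheta$ or the marks, and its size $N_e$ is
bounded by a power of $\log n$.

Reserve the covariate range $[0,n^{-2/3}]$ and divide it into one equal
interval per entry. Divide the rest of $[0,1]$ into the $S$ strata. Choose a
prime $p>n^3$, and split each entry's interval into $p-1$ equal pieces labeled
by the nonzero elements of $\mathbb F_p$. Put $\mu=\pi_-n^{1/3}/N_e$, the
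expected weekly number of subjects in an entry who follow $d$ at rate one.
Let $k_0=\lfloor3\overline r_0T\mu/2\rfloor$.

For each entry draw a polynomial $\psi$ over $\mathbb F_p$ of degree at most
$k_0$. Its constant term is the entry's bit, and its other coefficients are
independent and uniform. In the piece labeled $j$, set $Y^*=\psi(j)/p$, with
$\psi(j)$ represented in $\{0,\ldots,p-1\}$. Set the outcome there to zero
under every other treatment sequence. Any $k_0+1$ values of $\psi$ at distinct
points determine the bit. Any $k_0$ or fewer values at distinct nonzero points
are uniform and independent of the bit, by nonsingularity of the Vandermonde
matrix. For each $\vartheta$, we have defined a prior distribution on laws.

\emph{The design.} After burn-in, reserved intervals have rate one unless they
are being read. Strata have rate $\rho_t$ through week $t_2$. For each stratum
$h$ and week $t>t_2$, the design finds the relevant entry from cohorts up to
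$t-L'$. It reads that entry by giving its interval rate $R$ in the $w$ cohorts
$t-L'+L,\ldots,t-L$. These cohorts follow the burn-in, because
$t-L'+L\ge t_1+L$.

The design then interpolates the polynomial from these cohorts. In week $t$ it
gives stratum $h$ rate one if the constant term is $1$. It gives rate $R$
otherwise, including when interpolation fails. This design satisfies
(D1)--(D3) under every law, and it does not depend on $\vartheta$ or the
marks.

\emph{What the analyst sees.} Consider the event on which:
\begin{itemize}
\item[(i)] no two subjects fall in the same piece;
\item[(ii)] every entry would contain at most $k_0$ subjects with $C=1$ if it
were never read; and
\item[(iii)] every entry would contain more than $k_0$ such subjects in its
$w$ reading weeks if it were read.
\end{itemize}
This event depends only on the covariates and the uniform variables that
generate treatments. The counts in (ii) have mean $\overline r_0T\mu$, and
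those in (iii) have mean $wR\mu\ge2\overline r_0T\mu$. Since $\mu\ge n^{1/4}$
for large $n$, Chernoff's bound and a union bound show that (ii) and (iii)
hold with probability tending to one. So does (i), because
$(nT)^2/(p-1)\to0$.

On this event the strata evolve exactly as in Lemma 1. Condition on their
outcomes and release times. Each entry that was read has a uniform polynomial
whose constant term, $1(\tau_h>t)$, is already known. The observed values from
each unread entry are uniform and independent of its bit. The conditional
distribution of the reserved data is therefore free of $\vartheta$, and
(\ref{eq:lan}) continues to hold.

The reserved range changes $\theta$ by $O(n^{-2/3})=o(n^{-1/2})$ and changes
$nv$ by $o(1)$. Validity and (\ref{eq:inflation}), taken over laws under this
one design, pass to the mixtures. The last step of the proof of Lemma 1 thus
gives $c\ge1/(JV)$. Here (\ref{eq:product}) holds with $\delta$ replaced by
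$\delta'=L'/T$.

Finally, $\delta'R\le2\delta R+2(1+\beta)$, so
\[
m^2+(\delta'R)^{1/2}+\beta\le(1+2^{1/2})\{m^2+(\delta R)^{1/2}+\beta\}.
\]
As $14(1+2^{1/2})<34$, we obtain $\calC_{\mathrm{known}}\ge\Psi/34$. If
$(\delta R)^{1/2}+\beta=o(m^2)$, the same is true with $\delta'$ in place of
$\delta$. Then $\calC_{\mathrm{known}}\ge\{1-o(1)\}R/m^2$, and the matching
upper bound follows from $\calC_{\mathrm{known}}\le\calC$. \qed

\end{document}
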